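# Exact Limits of ERM in Transductive Online Learning via Hidden Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random playout turns empirical risk minimization (ERM) into an efficient transductive online learner for any convex Lipschitz loss, but the ERM it calls is for the absolute loss. We determine what can be achieved with ERM for the loss that is actually charged. Under a mild regularity condition, the optimal regret per round on classes of sublinear Rademacher complexity is an explicit constant $\kappa$ of the loss. A thinned form of random playout attains it, and subexponentially many oracle calls cannot improve it. If one-way functions exist, the lower bound holds even for an explicit class with exact polynomial-time ERM. As applications, we show that $\kappa=1/2$ for the square loss, compute $\kappa$ for convex margin losses, and identify the nondegenerate convex Lipschitz losses for which it vanishes.

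## 1 Introduction

In transductive online learning, a forecaster receives $T$ unlabeled instances and predicts their labels one at a time. Kakade and Kalai [11] showed that, for binary classification in this model, efficient ERM gives an efficient forecaster with sublinear regret. Cesa-Bianchi and Shamir [4] obtained the optimal rate. Their $R^2$ Forecaster also handles every convex Lipschitz loss, with regret governed by the Rademacher complexity of the comparison class. These results are usually summarized by saying that efficient batch learning implies efficient transductive online learning.

Whatever the loss may be, however, the $R^2$ Forecaster calls ERM for the *absolute* loss with binary labels, which amounts to linear optimization over the class. Later algorithms for related models similarly assume signed weights [2] or a combination of two losses [8]. A batch learner for regression supplies something else, namely a least-squares solver. This paper asks whether the reduction can be improved so as to use that solver.

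It cannot. Take the square loss on $[-1,1]$, where always predicting zero has regret at most $T$. We show that a least-squares oracle improves this trivial guarantee by a factor of exactly two. Two calls per round give regret $T/2$ plus a Rademacher term. With any polynomial number of calls, regret $(1/2-\epsilon)T$ is unavoidable, even on realizable sequences and on classes of Rademacher complexity $O(\sqrt{T\ln T})$. If one-way functions exist, no oracle model is needed. There is then an explicit class of complexity $O(T^{2/3+\epsilon})$ for which weighted least squares is exactly solvable in polynomial time, while every efficient forecaster has regret at least $(1/2-\epsilon)T$.

More generally, we associate a constant $\kappa(\ell)$ with each loss $\ell$, and prove matching upper and lower bounds of $\kappa(\ell)$ on the regret per round. The constant is the value of a linear program. One side of the program chooses a distribution for the random playout. The other side chooses a random *menu* of predictions, which is useful to an expert who knows the outcome but looks unattractive to an ERM query prepared in advance. Thus random playout is optimal, to first order, among all ways of using the oracle.

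The closest earlier lower bound is due to Wu [13], who strengthened results of Attias, Hanneke and Ramaswami [1]. Wu showed that polynomially many linear optimization calls may leave $\Omega(\sqrt{T\log N})$ mistakes on a realizable binary class of size $N$. That bound matches the guarantee of [4], and no bound for that oracle can exceed it. The separations of Blum [3] and of Hazan and Koren [10] rely on unknown instances or on a game whose size grows with the class. For a fixed loss and known instances, we know of no earlier result in which exact ERM fails to give sublinear regret efficiently on classes of sublinear Rademacher complexity.

Several ingredients come from earlier work. The upper bound uses the playout technique of [4, 12]. Placing a randomly masked block behind a known prefix, screening it with decoys, and coupling the oracle with a restricted one all appear in [13]. Chained pseudorandom keys are in the spirit of [3], and the decoding method is that of Guruswami and Sudan [6, 7]. The new points are the duality between playouts and menus, and the use of list decoding to solve every ERM instance exactly.

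Our hard classes are nonconvex and built for the purpose. They limit general reductions, and do not affect applications such as trace-norm collaborative filtering, where linear optimization is available directly. We do not know whether the exponent $2/3$ for the explicit class can be lowered to $1/2$.

## 2 The Thinned Playout Forecaster

Let the prediction space $\mathcal P$ be a compact subset of a Euclidean space, let the outcome space $\mathcal Y$ be a compact metric space, and let $\ell:\mathcal P\times\mathcal Y\to[0,L]$ be continuous. Finite spaces are allowed. Since the instances are known, the comparison class is a set $\mathcal F\subseteq\mathcal P^T$ of static experts, which we may take to be closed. In round $t$ the forecaster chooses $p_t\in\mathcal P$, possibly at random, and the adversary simultaneously chooses $y_t\in\mathcal Y$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell(p_t,y_t)-\min_{f\in\mathcal F}\sum_{t=1}^T\ell(f_t,y_t).$$
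With independent uniform signs $\sigma_t$, define
$$\mathcal R^\ell_T(\mathcal F)=\sup_{y\in\mathcal Y^T}\mathbb E\max_{f\in\mathcal F}\sum_t\sigma_t\ell(f_t,y_t),\qquad \mathcal R_T(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\sum_t\sigma_tf_t ,$$
the latter when $\mathcal P\subseteq\mathbb R$. If $\ell$ is $\rho$-Lipschitz in the prediction, contraction gives $\mathcal R_T^\ell\le\rho\mathcal R_T$.

An *ERM query* is a finite list of examples $(t,y,w)$ with $y\in\mathcal Y$ and weight $w\ge0$. It defines *cost tables* $C_t(p)=\sum w\,\ell(p,y)$, where the sum runs over the examples with index $t$. The oracle returns an $f\in\mathcal F$ minimizing $\sum_tC_t(f_t)$. Queries may involve past and future rounds, and may repeat an index.

A *mixture* is a probability distribution $\alpha$ on $\mathcal P$. A *menu* is a nonempty compact set $M\subseteq\mathcal P$. For a function $C$ on $\mathcal P$ we write $C(\alpha)=\mathbb E_{p\sim\alpha}C(p)$ and $C(M)=\min_{p\in M}C(p)$. The *value* of a menu is the regret of a single round against an expert who picks from it after seeing the outcome:
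$$v(M)=\min_\alpha\max_y\big(\ell(\alpha,y)-\ell(M,y)\big)=\max_\mu\min_p\mathbb E_{y\sim\mu}\big[\ell(p,y)-\ell(M,y)\big].\tag{1}$$
Here $\mu$ ranges over distributions on $\mathcal Y$, and the equality is the minimax theorem.

For a finitely supported nonnegative measure $\pi$ on $\mathcal Y$, of total mass $|\pi|$, put
$$\lambda_\pi=\min_p\sum_y\pi(y)\ell(p,y),\qquad \kappa_\pi=\sup_M\Big(v(M)+\sum_y\pi(y)\ell(M,y)\Big)-\lambda_\pi .$$
The constant studied in this paper is
$$\kappa(\ell)=\inf_\pi\kappa_\pi .$$

The forecaster below invents outcomes for a random subset of the future rounds and leaves the others blank. We denote a blank by $\bot$ and set $\ell(\cdot,\bot)=0$.

> **Algorithm 1: The Thinned Playout Forecaster**
>
> **Input:** a measure $\pi$, a positive integer $\Lambda\ge|\pi|$, an accuracy $\zeta\ge0$.
>
> For $t=1,\dots,T$:
> 1. Draw fresh independent $Z_{t+1},\dots,Z_T$, each equal to $y$ with probability $\pi(y)/\Lambda$ and to $\bot$ otherwise.
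> 2. Let $c(f)=\sum_{i<t}\ell(f_i,y_i)+\Lambda\sum_{i>t}\ell(f_i,Z_i)$ and $V_t(y)=\min_{f\in\mathcal F}\big(c(f)+\ell(f_t,y)\big)$.
> 3. Find a mixture $\alpha_t$ minimizing $\max_y(\ell(\alpha,y)-V_t(y))$ to within $\zeta$.
> 4. Predict $p_t\sim\alpha_t$ and observe $y_t$.

Each value $V_t(y)$ takes one ERM call. For fixed $\zeta>0$, uniform continuity allows step 3 to be carried out on fixed finite nets of $\mathcal P$ and $\mathcal Y$. A round then takes a constant number of calls and a linear program of constant size.

**Theorem 1.** *For every class $\mathcal F$ and every adversary, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le\Big(\kappa_\pi+\frac{|\pi|L}{\Lambda}+\zeta\Big)T+2\Lambda\,\mathcal R_T^\ell(\mathcal F).$$
*In particular, for every $\epsilon>0$, a constant number of ERM calls per round gives expected regret at most $(\kappa(\ell)+\epsilon)T+O(\mathcal R^\ell_T(\mathcal F))$.*

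*Proof.* Fix a round $t$, the past, and $Z_{t+1},\dots,Z_T$. Let $Z_t$ be one more independent draw, and put
$$U_t=\mathbb E_{Z_t}\min_f\big(c(f)+\Lambda\ell(f_t,Z_t)\big).$$
Let $c_0=\min_fc(f)$, and consider the menu $M=\{f_t:c(f)\le c_0+L\}$.

An expert with $c(f)>c_0+L$ cannot attain $V_t(y)$, so $V_t(y)\ge c_0+\ell(M,y)$. The minimum defining $U_t$ equals $c_0$ when $Z_t=\bot$, and is at most $c_0+L+\Lambda\ell(M,y)$ when $Z_t=y$. Hence
$$\begin{aligned}\min_\alpha\max_y\big(\ell(\alpha,y)-V_t(y)\big)+U_t&\le v(M)+\sum_y\pi(y)\ell(M,y)+\frac{|\pi|L}\Lambda\\&\le\kappa_\pi+\lambda_\pi+\frac{|\pi|L}{\Lambda}.\end{aligned}\tag{2}$$

Define
$$\Phi_t=\mathbb E_Z\min_f\Big(\sum_{i\le t}\ell(f_i,y_i)+\Lambda\sum_{i>t}\ell(f_i,Z_i)\Big).$$
Given the past, $y_t$ is independent of the fresh draws. Averaging over these draws turns $V_t(y_t)$ into $\Phi_t$ and $U_t$ into $\Phi_{t-1}$. Thus
$$\mathbb E\big[\ell(p_t,y_t)-\Phi_t+\Phi_{t-1}\big]\le\kappa_\pi+\lambda_\pi+|\pi|L/\Lambda+\zeta .$$
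We sum over $t$. Since $\Phi_T$ is the loss of the best expert, it remains to bound $T\lambda_\pi-\Phi_0$. Every $p$ has $\Lambda\,\mathbb E\,\ell(p,Z_t)\ge\lambda_\pi$, so
$$T\lambda_\pi-\Phi_0\le\Lambda\,\mathbb E\max_f\sum_t\big(\mathbb E\,\ell(f_t,Z_t)-\ell(f_t,Z_t)\big)\le2\Lambda\,\mathcal R^\ell_T(\mathcal F).$$
The last step uses symmetrization and the fact that deleting coordinates cannot increase a Rademacher average. ∎

**Remark 1.** The proof never uses the order of the remaining rounds. As in [4], the guarantee therefore survives when the adversary chooses that order. The lower bounds below hold even when the order is known.

## 3 The Hidden-Menu Classes

Let $\nu$ be a distribution on menus and $\beta$ a mixture. We say that $\beta$ *hides* $\nu$, with slack $\delta\in[0,1]$, if
$$\mathbb E_{M\sim\nu}\,\ell(M,y)\ge\ell(\beta,y)+\delta L\qquad\text{for all }y\in\mathcal Y.\tag{3}$$
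So for an outcome fixed in advance, the best item on a random menu is on average no better than $\beta$. Averaging over $M\sim\nu$ in the definition of $\kappa_\pi$ shows that (3) implies
$$\kappa(\ell)\ge\mathbb E_\nu\,v(M).\tag{4}$$

We say that $\ell$ *has a dominated mixture* if there are mixtures $\alpha,\alpha'$ with $\ell(\alpha,y)>\ell(\alpha',y)$ for all $y$. Every loss on an interval that is strictly convex in the prediction has one. We call $\ell$ *regular* if it has a dominated mixture or if $\mathcal Y$ is finite. For regular losses, (4) is tight in the following sense, proved in Section 7.

**Lemma 1.** *Let $\ell$ be regular and $\kappa'<\kappa(\ell)$. There are a finite set $A\subseteq\mathcal P$, a distribution $\nu$ on menus contained in $A$, a mixture $\beta$ on $A$ that hides $\nu$, and finitely supported distributions $\mu_M$ on $\mathcal Y$ with dyadic probabilities, such that*
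$$\mathbb E_\nu\,\tilde v(M)>\kappa',\qquad\text{where}\quad\tilde v(M)=\min_p\mathbb E_{y\sim\mu_M}\big[\ell(p,y)-\ell(M,y)\big].$$
*If $\ell$ has a dominated mixture, the slack $\delta$ can be taken positive. If moreover $\mathcal P$ is an interval and $\ell$ is convex in the prediction, $\beta$ can be taken to be a point mass.*

Fix such data. Implicit constants may depend on them. Let $J=|\operatorname{supp}\nu|$ and $B=2/\min_{M\in\operatorname{supp}\nu}\nu(M)$.

We divide the rounds into $m=\lfloor T/k\rfloor$ blocks of length $k=o(T)$. In any leftover rounds all experts make the same fixed prediction. These rounds affect the regret by at most $Lk$, and we ignore them.

For an integer $1\le s\le k$, a *decoy* is a vector in $A^k$ that differs in at most $s$ places from $(a,\dots,a)$ for some $a\in\operatorname{supp}\beta$. Let $\mathcal D$ be the set of decoys, and put
$$\eta=s/k+\delta .$$
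Given the cost tables $C_1,\dots,C_k$ of a block, the cheapest decoy can be found by sorting. We identify a sequence $\mathbf M\in(\operatorname{supp}\nu)^k$ with the set $M_1\times\dots\times M_k$. It *beats the decoys* if $\sum_iC_i(M_i)$ is strictly smaller than the cost of every decoy.

A *hidden-menu class* is specified by a finite set of *keys* for each level $j=1,\dots,m$. A key $\theta$ of level $j$ has a menu sequence $\mathbf M(\theta)$ and a prefix $\mathbf a(\theta)\in A^{(j-1)k}$. If $j\ge2$, we require that $\mathbf a(\theta)\in\{\mathbf a(\theta')\}\times\mathbf M(\theta')$ for some key $\theta'$ of level $j-1$. The class is $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_m$, where
$$\mathcal F_0=\mathcal D^m,\qquad\mathcal F_j=\bigcup_{\theta\text{ of level }j}\{\mathbf a(\theta)\}\times\mathbf M(\theta)\times\mathcal D^{m-j}.$$

**Lemma 2.** *Let $\mathcal F$ be a hidden-menu class with at most $N$ keys per level.*

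*(a) Given an ERM query, let $j$ be the least level containing a minimizer over $\mathcal F$. If $j\ge1$ and $\theta$ is the key of such a minimizer, then $\mathbf M(\theta)$ beats the decoys on block $j$.*

*(b) Both $\mathcal R_T^\ell(\mathcal F)$ and, for real predictions, $\mathcal R_T(\mathcal F)$ are*
$$O\Big(k+ms+\sqrt{T\ln\big((m+1)N|\operatorname{supp}\beta|^m\big)}\Big).$$

*Proof.* (a) Otherwise, replacing block $j$ of the minimizer by the cheapest decoy would not increase its cost. By the requirement on prefixes, the result lies in $\mathcal F_{j-1}$, a contradiction.

(b) Given an expert, overwrite its menu block with a fixed vector and each decoy with the underlying constant vector. This changes at most $k+ms$ coordinates, and there are at most $(m+1)N|\operatorname{supp}\beta|^m$ possible results. Apply Massart's finite class bound to these vectors. ∎

The weights in a query may have very different magnitudes. The next lemma replaces them by bounded scores.

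**Lemma 3.** *From the cost tables of an ERM query on one block, one can compute, with $\mathrm{poly}(k)$ operations, numbers $\gamma_i\in[0,1]$ and scores $h_i:\operatorname{supp}\nu\to\mathbb R$ such that*
$$|h_i|\le B\gamma_i,\qquad\mathbb E_\nu h_i(M)\le-\delta\gamma_i,$$
*and every $\mathbf M$ that beats the decoys has $\sum_ih_i(M_i)>s$.*

*Proof.* Define the gains $G_i(M)=C_i(\beta)-C_i(M)$ and $g_i=G_i(A)\ge0$, so that $G_i(M)\le g_i$. Let $w_i$ be the total weight of the examples at index $i$. Then $g_i\le Lw_i$. A minimum of sums is at least the sum of the minima, so $C_i(M)\ge\sum w\,\ell(M,y)$. Since the weights are nonnegative, (3) gives
$$\mathbb E_\nu G_i(M)\le-\delta Lw_i\le-\delta g_i.\tag{5}$$

Let $I$ index the $s$ largest $g_i$, and let $\tau=\min_{i\in I}g_i$. Draw $a\sim\beta$, and consider the decoy that uses the cheapest element of $A$ at each $i\in I$ and uses $a$ elsewhere. Its expected cost is $\sum_iC_i(\beta)-\sum_{i\in I}g_i$. Therefore, if $\mathbf M$ beats the decoys,
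$$\sum_{i\notin I}G_i(M_i)>\sum_{i\in I}\big(g_i-G_i(M_i)\big).\tag{6}$$

If $\tau=0$, then (6) is impossible, and we take all $\gamma_i$ and $h_i$ to be zero. Otherwise put
$$\gamma_i=\min\{g_i/\tau,1\},\qquad h_i(M)=\gamma_i\max\{G_i(M)/g_i,\,-B\},$$
with $h_i=0$ when $g_i=0$. Then $-B\gamma_i\le h_i\le\gamma_i$. If the truncation at $-B$ is inactive on $\operatorname{supp}\nu$, the bound on the mean follows from (5). If it is active at some $M$, then $\mathbb E_\nu h_i\le\gamma_i(1-B\nu(M))\le-\gamma_i$.

For $i\notin I$ we have $G_i\le\tau h_i$. For $i\in I$ we have $g_i-G_i\ge g_i(1-h_i)\ge\tau(1-h_i)$. Substituting in (6) and dividing by $\tau$ gives $\sum_ih_i(M_i)>s$. ∎

Write $\Gamma=\sum_i\gamma_i$. Since $\Gamma\le k$, we have
$$s+\delta\Gamma\ge\eta\Gamma,\qquad(s+\delta\Gamma)^2\ge s\eta\Gamma.\tag{7}$$
If $M_1,\dots,M_k$ are drawn independently from $\nu$, Hoeffding's inequality and $\sum_i\gamma_i^2\le\Gamma$ give, for any fixed query,
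$$\Pr(\mathbf M\text{ beats the decoys})\le\exp\Big(-\frac{(s+\delta\Gamma)^2}{2B^2\Gamma}\Big)\le\exp\Big(-\frac{s\eta}{2B^2}\Big).\tag{8}$$
When $\Gamma=0$ the probability is zero. This leads to the oracle lower bound.

**Theorem 2.** *Let $\ell$ be regular, let $\epsilon>0$, and let $Q=Q(T)\ge1$ satisfy $\ln Q=o(T)$. For all large $T$, and every randomized forecaster that accesses the class only through at most $Q$ ERM queries, there are a class $\mathcal F$, an exact oracle for it, and a fixed outcome sequence with*
$$\mathbb E\,\mathrm{Reg}_T\ge(\kappa(\ell)-\epsilon)T,\qquad\mathcal R^\ell_T(\mathcal F)=O\big(T^{2/3}\ln^{1/3}(QT)\big).$$
*For a convex loss on an interval that has a dominated mixture, one can take both $\mathcal R_T^\ell(\mathcal F)$ and $\mathcal R_T(\mathcal F)$ to be $O(\sqrt{T\ln(QT)})$.*

*Proof.* Apply Lemma 1 with $\kappa'=\kappa(\ell)-\epsilon/2$, and write $H=\ln(QT)$. In general take
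$$k=\lceil T^{2/3}H^{1/3}\rceil,\qquad s=\lceil2B\sqrt{kH}\rceil.$$
In the convex case, where $\delta>0$ and $\beta$ is a point mass, take $k=\lceil\sqrt{TH}\rceil$ and $s=\lceil4B^2H/\delta\rceil$. In both cases $s\eta\ge4B^2H$, and $s\le k=o(T)$ for large $T$.

Independently for each round, draw $M_t\sim\nu$ and then $y_t\sim\mu_{M_t}$. Let $a_t\in M_t$ minimize $\ell(\cdot,y_t)$, with ties broken by a fixed rule. Use one key per level. The key of level $j$ carries the menus of block $j$, and its prefix consists of the $a_t$ from earlier blocks. The complexity bounds follow from Lemma 2(b). The expert $(a_t)_t$ lies in $\mathcal F_m$ and has loss $\sum_t\ell(M_t,y_t)$. The oracle returns the lexicographically first minimizer in the least level that contains one.

Fix $j$. Consider a reference run of the forecaster through block $j$, with the same coins and outcomes, in which the oracle uses only $\mathcal F_0\cup\dots\cup\mathcal F_j$. This subclass is determined by the menus of blocks $1,\dots,j$ and the outcomes of blocks $1,\dots,j-1$. For $t$ in block $j$, condition on these menus, the coins, and the outcomes before $t$. Then $p_t$ is determined, while $y_t$ has law $\mu_{M_t}$. So in the reference run,
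$$\mathbb E\big[\ell(p_t,y_t)-\ell(M_t,y_t)\big]\ge\mathbb E_\nu\tilde v(M)>\kappa'.$$

The queries of the reference run are independent of the menus of later blocks. By (8), the probability that some later block beats the decoys for one of these queries is at most $Qme^{-2H}\le1/T$. Outside this event, Lemma 2(a) shows that the true oracle gives the same answers, so the true and reference runs coincide through block $j$. Their expected losses on this block thus differ by at most $Lk/T$.

Summing over blocks gives expected regret at least $\kappa'T-O(k)$. By averaging, some fixed realization of the menus and outcomes achieves this bound. ∎

## 4 A Class with Polynomial-Time ERM

In Theorem 2 the class is secret, so a forecaster that could read the code of the ERM algorithm might do better. We now rule this out. The class and the ERM algorithm will be public, and only the outcomes will be random.

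We use two published results.

- If one-way functions exist, then pseudorandom generators of every polynomial stretch exist [9]. Throughout, security is against polynomial-size circuits.
- Let $d\le q$, and let $w$ be a nonnegative integer function on $\mathbb F_q^2$. All polynomials $\theta$ over $\mathbb F_q$ of degree less than $d$ with
$$\sum_zw(z,\theta(z))>2\Big(d\sum_{z,x}w(z,x)^2\Big)^{1/2}\tag{9}$$
can be listed deterministically in time polynomial in $q$ and $\sum w$. This is a weak form of weighted polynomial reconstruction [6].

**Theorem 3.** *Assume that one-way functions exist. Let $\ell$ be regular and $0<\epsilon<1/7$. There are a finite set $A\subseteq\mathcal P$ and classes $\mathcal F_T\subseteq A^T$ with the following properties.*

1. *$\mathcal R_T^\ell(\mathcal F_T)=O(T^{6/7+\epsilon})$, which improves to $O(T^{2/3+\epsilon})$ if $\ell$ has a dominated mixture. For real predictions the same bounds hold for $\mathcal R_T(\mathcal F_T)$.*
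2. *One deterministic algorithm, given $T$ and the cost tables on $A$ of any ERM query, finds an exact minimizer over $\mathcal F_T$ using $\mathrm{poly}(T)$ arithmetic operations and comparisons.*
3. *There is a polynomial-time samplable distribution of outcome sequences under which every polynomial-time forecaster has $\mathbb E\,\mathrm{Reg}_T\ge(\kappa(\ell)-\epsilon)T$ for all large $T$.*

The idea is to let the menus of a block be an error-correcting encoding of its key. A key can then beat the decoys only if the query itself contains enough information to recover it. We use a Reed–Solomon code concatenated with a Hadamard code, as in [7].

Let $K\le q$ be powers of two, let $k=q^2$, and index a block by the pairs $(z,u)\in\mathbb F_q^2$. Let $\Sigma=\mathbb F_2^{\log_2K}$, and fix a surjective $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\Sigma$. By rounding $\nu$, choose $\chi:\Sigma\to\operatorname{supp}\nu$ so that the fraction of symbols mapped to each $M$ is within $1/K$ of $\nu(M)$. For a polynomial $\theta$ of degree less than $d\le q$, define $\mathbf M(\theta)$ by
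$$M_{z,u}(\theta)=\chi\big(\psi(u\,\theta(z))\big).$$

**Lemma 4.** *Suppose that*
$$K\eta\ge2JB\qquad\text{and}\qquad s\eta\ge64B^2dKq.\tag{10}$$
*Given the cost tables of an ERM query on one block, one can compute, with $\mathrm{poly}(q)$ operations, a list containing every $\theta$ for which $\mathbf M(\theta)$ beats the decoys.*

*Proof.* Compute the scores of Lemma 3, and let $\bar h_i=K^{-1}\sum_{\sigma\in\Sigma}h_i(\chi(\sigma))$. By the choice of $\chi$, we have $\bar h_i\le(-\delta+JB/K)\gamma_i$. Define
$$W(z,x)=\sum_u\Big(h_{z,u}\big(\chi(\psi(ux))\big)-\bar h_{z,u}\Big),\qquad S=\frac{s+\delta\Gamma}2 .$$
If $\mathbf M(\theta)$ beats the decoys, then Lemma 3, (7) and (10) give
$$\sum_zW(z,\theta(z))>s+\delta\Gamma-\frac{JB}K\Gamma\ge S.\tag{11}$$

We next bound the norm of $W$. In $\mathbb R^{\mathbb F_q\times\Sigma}$, let
$$e_x(u,\sigma)=\mathbf 1\{\psi(ux)=\sigma\}-1/K,\qquad\xi_z(u,\sigma)=h_{z,u}(\chi(\sigma)).$$
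Then $W(z,x)=\langle\xi_z,e_x\rangle$, and
$$\langle e_x,e_{x'}\rangle=\sum_u\big(\mathbf 1\{\psi(u(x-x'))=0\}-1/K\big).$$
This is zero for $x\ne x'$ and at most $q$ for $x=x'$. Bessel's inequality, followed by (7) and (10), gives
$$\sum_{z,x}W(z,x)^2\le q\sum_z\|\xi_z\|^2\le qKB^2\Gamma\le\frac{S^2}{16d}.$$

Finally, let $w(z,x)=\lfloor2q\max\{W(z,x),0\}/S\rfloor$. Then $\sum w^2\le q^2/(4d)$, so the right side of (9) is at most $q$. Every $\theta$ satisfying (11) has $\sum_zw(z,\theta(z))>2q-q=q$. Weighted polynomial reconstruction therefore lists it, in time $\mathrm{poly}(q)$. ∎

*Proof of Theorem 3.* Apply Lemma 1 with $\kappa'=\kappa(\ell)-\epsilon/4$, and let $d=\lceil T^\epsilon\rceil$. Choose the powers of two $q,K$ and the integer $s$ as follows.

- If $\delta>0$, take $q\in[T^{1/3},2T^{1/3})$, a large constant $K$, and $s=\lceil64B^2dKq/\delta\rceil$.
- If $\delta=0$, take $q\in[T^{3/7},2T^{3/7})$, $K\in[q^{1/3},2q^{1/3})$, and $s=\lceil dq^{5/3}\rceil$.

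For large $T$, both choices satisfy (10), $s\le k$, and $LJ/K\le\epsilon/4$.

*The class.* Identify polynomials of degree less than $d$ with strings of $n=d\log_2q$ bits. Note that $T=\mathrm{poly}(n)$. Each $\mu_M$ can be sampled exactly from a constant number $n_0$ of bits. Let $\mathsf{prg}$ be a pseudorandom generator from $n$ bits to $n+n_0k$ bits.

Every $n$-bit string is a key at every level, with the menu sequence defined above. The prefix of a key $\theta_j$ of level $j$ is obtained by computing
$$(\theta_i,\omega_i)=\mathsf{prg}(\theta_{i+1}),\qquad i=j-1,\dots,1 .$$
In block $i$, take the menus $\mathbf M(\theta_i)$, sample each $y_t$ from $\mu_{M_t}$ using its own $n_0$ bits of $\omega_i$, and let $a_t\in M_t$ minimize $\ell(\cdot,y_t)$, with ties broken by a fixed rule. The prefix consists of these $a_t$. It belongs to $\{\mathbf a(\theta_{j-1})\}\times\mathbf M(\theta_{j-1})$, so this defines a hidden-menu class $\mathcal F_T$.

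Lemma 2(b), with $N=2^n$, bounds its complexity by $O(k+ms+\sqrt{T(n+m)})$. Substituting the parameters gives part 1.

*Exact ERM.* First compute the cheapest decoy of each block. This gives the best expert of level zero. Then apply Lemma 4 to each block $j$. For every listed key, form the expert consisting of its level-$j$ prefix, the cheapest item of each of its menus, and the cheapest decoys of all later blocks. Return the cheapest expert found. All candidates belong to $\mathcal F_T$, and by Lemma 2(a) one of them is a global minimizer. This proves part 2, and uses no cryptographic assumption.

*Hardness.* Draw $\theta_{m+1}$ uniformly, and generate the menus and outcomes of all $m$ blocks by the recursion above. The expert $(a_t)_t$ belongs to level $m$. It therefore suffices to bound from below, for each block $j$, the expectation of
$$\Delta_j=\frac1k\sum_{t\in\text{block }j}\big(\ell(p_t,y_t)-\ell(M_t,y_t)\big).$$
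The menus and outcomes through block $j$ are efficiently computable from $(\theta_j,\omega_j)$.

Suppose first that this pair is uniform. Given $\theta_j$, the forecaster's coins and the earlier outcomes, each $y_t$ in block $j$ has law $\mu_{M_t}$. Also, $\psi(u\,\theta_j(z))$ is uniform on $\Sigma$ whenever $u\ne0$. Since $|\tilde v|\le L$,
$$\mathbb E\,\Delta_j\ge\mathbb E_\nu\tilde v(M)-LJ/K-2L/q\ge\kappa(\ell)-\epsilon/2-o(1).$$

The true pair $(\theta_j,\omega_j)$ is computationally indistinguishable from a uniform pair. To see this, consider the hybrids that start the recursion from a uniform $\theta_i$, for $i=m+1,\dots,j+1$, followed by the uniform pair. There are at most $m$ steps, and each replaces one output of $\mathsf{prg}$ on a uniform seed by a uniform string.

Only finitely many outcomes occur, so a fixed lookup table approximates $\ell$ on them to any desired constant accuracy. Hence a polynomial-size circuit can run the forecaster and compute $\Delta_j$ to within $\epsilon/8$. The expectation of this bounded statistic changes by $o(1)$ between the two distributions, uniformly in $j$. Otherwise, accepting with a probability affine in the statistic would distinguish them. Under the true distribution we therefore have $\mathbb E\,\Delta_j\ge\kappa(\ell)-3\epsilon/4-o(1)$. Summing over blocks proves part 3. ∎

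The counting in Lemma 2(b) also gives $\ln|\mathcal F_T|=O(n+(k+ms)\ln T)=o(T)$. So for any fixed accuracy, ERM is an efficient agnostic batch learner for $\mathcal F_T$ that needs only $o(T)$ examples.

## 5 Application 1: Least Squares and Margin Losses

For many standard losses, the program defining $\kappa$ can be solved by hand. Let $\mathcal Y=\{-1,1\}$ and $\{-b,0,b\}\subseteq\mathcal P\subseteq[-b,b]$. Let $\ell(p,y)=\phi(py)$, where $\phi$ is convex, nonincreasing, nonconstant and $\rho$-Lipschitz on $[-b,b]$. Put
$$r=\frac{\phi(b)+\phi(-b)-2\phi(0)}{\phi(-b)-\phi(b)}\in[0,1].$$
This number describes both optimal strategies. The forecaster leaves each future round blank with probability $r$, and a random menu offers a choice with probability $r$.

**Theorem 4.** *For these losses, $\kappa(\ell)=r\,(\phi(0)-\phi(b))$. With $\pi(\pm1)=(1-r)/2$, $\Lambda=1$ and $\zeta=0$, Algorithm 1 makes two ERM calls per round and has expected regret at most $\kappa(\ell)T+2\rho\mathcal R_T(\mathcal F)$.*

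*Proof.* Write $\kappa_0=r(\phi(0)-\phi(b))$, and note that
$$(1-r)\big(\phi(-b)-\phi(b)\big)=2\big(\phi(0)-\phi(b)\big).\tag{12}$$
Let $\nu$ give probability $r$ to $\{-b,b\}$ and probability $(1-r)/2$ to each of $\{b\}$ and $\{-b\}$. By (12), $\mathbb E_\nu\ell(M,y)=\phi(0)$, so the prediction $0$ hides $\nu$. The singletons have value zero. Taking $\mu$ uniform in (1) gives $v(\{-b,b\})\ge\phi(0)-\phi(b)$. Thus $\kappa(\ell)\ge\kappa_0$ by (4).

For the stated $\pi$, convexity gives $\lambda_\pi=(1-r)\phi(0)$. For $u=(u_1,u_{-1})$ define
$$\Psi(u)=\min_\alpha\max_y\big(\ell(\alpha,y)-u_y\big)+(1-r)\Big(\frac{u_1+u_{-1}}2-\phi(0)\Big).$$
This function is convex. Consider the triangle given by $u_{\pm1}\ge\phi(b)$ and $u_1+u_{-1}\le\phi(b)+\phi(-b)$. Its vertices are $(\phi(b),\phi(b))$, $(\phi(b),\phi(-b))$ and $(\phi(-b),\phi(b))$. Predicting $0$, $b$ and $-b$ respectively, and using (12), shows that $\Psi\le\kappa_0$ at each vertex. Hence $\Psi\le\kappa_0$ on the triangle.

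Since $\phi(p)+\phi(-p)\le\phi(b)+\phi(-b)$ for all $p$, the vector $u_y=\ell(M,y)$ lies in the triangle for every menu. Thus $\kappa_\pi\le\kappa_0$.

In the proof of Theorem 1, the vector $u_y=V_t(y)-c_0$ also lies in the triangle, because $\phi(b)\le u_y\le\phi(yf^*_t)$ for a minimizer $f^*$ of $c$. With $\Lambda=1$, the left side of (2) equals $\Psi(u)+\lambda_\pi\le\kappa_0+\lambda_\pi$. The rest of that proof gives the regret bound. ∎

Here are some resulting values, all for outcomes in $\{-1,1\}$.

| Loss | Predictions | $\kappa(\ell)$ |
|---|---|---|
| $\lvert p-y\rvert^c$, $c\ge1$ | $[-1,1]$ | $1-2^{1-c}$ |
| hinge | $[-b,b]$, $b\ge1$ | $(b-1)/(b+1)$ |
| exponential | $[-b,b]$ | $(1-e^{-b})\tanh(b/2)$ |
| logistic | $[-b,b]$ | $\frac2b\,\ln\cosh\frac b2\cdot\ln\frac2{1+e^{-b}}$ |
| zero-one, with abstention at cost $c\le\frac12$ | $\{-1,0,1\}$ | $c(1-2c)$ |

The last row shows that the reduction for binary classification already fails once the experts may abstain at a cost $0<c<1/2$. For the square loss we can also allow real outcomes.

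**Corollary 1.** *Let $\mathcal P=\mathcal Y=[-1,1]$ and $\ell(p,y)=(p-y)^2$. Then $\kappa(\ell)=1/2$, and two least-squares calls per round give expected regret at most $T/2+8\mathcal R_T(\mathcal F)$. For every $\epsilon>0$ and all large $T$, expected regret $(1/2-\epsilon)T$ is unavoidable in each of the following senses, with experts in $\{-1,0,1\}^T$ and a best expert of zero loss.*

1. *For forecasters making polynomially many oracle calls, on classes with $\mathcal R_T=O(\sqrt{T\ln T})$.*
2. *If one-way functions exist, for all polynomial-time forecasters, on a class with $\mathcal R_T=O(T^{2/3+\epsilon})$ for which weighted least squares on rational data is exactly solvable in polynomial time.*

*Proof.* The functions $\ell(\alpha,y)-\ell(M,y)$ and $\ell(\alpha,y)-V_t(y)$ are maxima of affine functions of $y$, so they are maximized at $y=\pm1$. The upper bounds of Theorem 4 therefore apply, with $\phi(x)=(1-x)^2$ and $\rho=4$. The prediction is simply $p_t=(V_t(-1)-V_t(1))/4$.

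For rational $r'\in(0,1/2)$, let $\nu$ give probability $r'$ to $\{-1,1\}$ and split the rest equally between $\{1\}$ and $\{-1\}$. Then
$$\mathbb E_\nu\ell(M,y)-\ell(0,y)=1-2r'|y|\ge1-2r'>0.\tag{13}$$
Let $\mu_M$ be uniform on $M$. Then $\mathbb E_\nu\tilde v(M)=r'$ and $a_t=y_t$. Use these data, with $r'$ close to $1/2$, in (4) and in the proofs of Theorems 2 and 3. All constants are rational, and all numbers in the ERM algorithm have polynomial bit length. ∎

**Remark 2.** Letting the solver accept labels in a wider fixed interval $[-D,D]$ does not restore sublinear regret. By the identity in (13), the menus remain hidden when $r'<1/(2D)$. The same proofs then give regret at least $(1/(2D)-\epsilon)T$.

## 6 Application 2: Convex Lipschitz Losses

We return to the losses covered by the $R^2$ Forecaster. Let $\mathcal P=[-b,b]$, and let $\ell$ be convex and $\rho$-Lipschitz in the prediction. Call $\ell$ *nondegenerate* if no function $\ell(\cdot,y)$ is constant, no prediction is optimal for all outcomes, and each of $\pm b$ is optimal for some outcome.

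**Theorem 5.** *A nondegenerate convex Lipschitz loss falls into exactly one of the following cases.*

1. *There are two outcomes whose losses are affine in the prediction, with slopes of opposite signs. Then $\kappa(\ell)=0$, and ERM for $\ell$ implements the oracle of the $R^2$ Forecaster.*
2. *The loss has a dominated mixture and $\kappa(\ell)>0$. Then Theorems 2 and 3 give linear regret, with their stronger complexity bounds.*

*Proof.* Suppose two such outcomes exist. Nonnegative combinations of their losses produce every linear function of the prediction, up to an additive constant. Hence ERM for $\ell$ performs linear optimization over $\mathcal F$. Choose $\pi$ on these two outcomes so that the weighted slopes are $\rho$ and $-\rho$. Then
$$\sum_y\pi(y)\ell(M,y)-\lambda_\pi=-\rho\operatorname{diam}M .$$
Predicting any point of $M$ shows that $v(M)\le\rho\operatorname{diam}M$, so $\kappa_\pi\le0$. Conversely, (4) with the menu $\{b\}$ and the prediction $b$ gives $\kappa(\ell)\ge0$.

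Now suppose there are no such outcomes. By symmetry, we may assume that every affine $\ell(\cdot,y)$ has positive slope. Let $\alpha$ give probability $1/2+x$ to $b$ and $1/2-x$ to $-b$. Then
$$\ell(\alpha,y)-\ell(0,y)=\Big(\frac{\ell(b,y)+\ell(-b,y)}2-\ell(0,y)\Big)+x\big(\ell(b,y)-\ell(-b,y)\big).$$
The first term is nonnegative, and vanishes only if $\ell(\cdot,y)$ is affine. It is therefore bounded away from zero on the compact set $\{y:\ell(b,y)\le\ell(-b,y)\}$. Outside this set, the second term is positive for $x>0$. So for small $x>0$ the whole expression is positive on $\mathcal Y$, uniformly by compactness. Thus $\alpha$ is a dominated mixture.

Let $\nu$ choose the menu $\mathcal P$ with a small probability $x'>0$, and otherwise choose $\{a\}$ with $a\sim\alpha$. For small $x'$, the prediction $0$ hides $\nu$. Each endpoint is optimal for some outcome, so $v(\{b\})=v(\{-b\})=0$. Also $v(\mathcal P)>0$, since otherwise the mean of a minimizing mixture in (1) would be optimal for all outcomes. By (4), $\kappa(\ell)\ge x'v(\mathcal P)>0$. ∎

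For these losses, then, the oracle used in [4] cannot be replaced by ERM for the loss itself, except when that ERM already performs linear optimization.

## 7 Appendix: Derivation of the Hidden Menus

We prove Lemma 1. The space $\mathcal M$ of menus is compact in the Hausdorff metric. The map $M\mapsto\ell(M,\cdot)$ is continuous into the supremum norm, and hence $v$ is continuous. For a probability measure $\varrho$ on $\mathcal M\times\mathcal P$, let
$$F(\varrho,\pi)=\mathbb E_{(M,a)\sim\varrho}\Big[v(M)+\sum_y\pi(y)\big(\ell(M,y)-\ell(a,y)\big)\Big].$$
By definition, $\kappa(\ell)=\inf_\pi\max_\varrho F(\varrho,\pi)$.

The function $F$ is affine in each argument and weakly continuous in $\varrho$, which ranges over a compact convex set. The minimax theorem [5] therefore gives a $\varrho$ with $F(\varrho,\pi)\ge\kappa(\ell)$ for all $\pi$. The value $\kappa(\ell)$ is finite: it is at most $L$, and a point mass at a pair $(\{a\},a)$ gives $F\ge-L$. Taking $\pi=0$, and then taking arbitrarily large multiples of point masses, we obtain
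$$\mathbb E_\varrho\,v(M)\ge\kappa(\ell),\qquad\mathbb E_\varrho\big[\ell(M,y)-\ell(a,y)\big]\ge0\quad\text{for all }y.\tag{14}$$
It remains to make the data finite.

Suppose that $\ell(\alpha,y)>\ell(\alpha',y)$ for all $y$. By compactness the gap is uniform. Mix $\varrho$ with a small multiple of the law of $(\{a\},a')$, where $a\sim\alpha$ and $a'\sim\alpha'$. The expected value of $v$ remains above $\kappa'$, and the constraints in (14) now hold with uniform positive slack. Let $A$ be a finite $\zeta$-net of $\mathcal P$. Replace each prediction by a nearest point of $A$, and each menu $M$ by $\{a\in A:\operatorname{dist}(a,M)\le\zeta\}$. For small $\zeta$, both strict inequalities survive. Let $\nu$ and $\beta$ be the resulting marginals. If $\mathcal P$ is an interval and $\ell$ is convex, replace $\beta$ by its mean and add that point to $A$. By Jensen's inequality, this preserves (3).

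Suppose instead that $\mathcal Y$ is finite. Then (14) involves the expectations of finitely many continuous functions on a compact space. By Carathéodory's theorem, a finitely supported $\varrho$ has the same expectations. In each of its menus, keep only one minimizer of $\ell(\cdot,y)$ for each $y$. This changes neither $\ell(M,\cdot)$ nor $v(M)$. The marginals give $\nu$ and $\beta$, with slack $\delta=0$.

In either case $\mathbb E_\nu v(M)>\kappa'$. For each of the finitely many menus, approximate a maximizing $\mu$ in (1) by a finitely supported dyadic distribution $\mu_M$. By uniform continuity, $\tilde v(M)$ can be made arbitrarily close to $v(M)$. ∎

## References

1. I. Attias, S. Hanneke, and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
2. A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. In *COLT*, 2022.
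3. A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5), 1994.
4. N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.
5. K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1), 1953.
6. V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6), 1999.
7. V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. In *STOC*, 2000.
8. N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
9. J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.
10. E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.
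11. S. Kakade and A. Kalai. From batch to transductive online learning. In *NIPS*, 2005.
12. A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.
13. C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
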